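# Node-weighted Vertex-Connectivity Network Design: a $k^2\,\mathrm{polylog}(n)$ Approximation from Multi-route Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the vertex-connectivity survivable network design problem (VC-SNDP) in undirected graphs with weights on the nodes. Each pair $st$ asks for $r(st)\le k$ internally node-disjoint paths, and in the prize-collecting version a pair may be dropped by paying a penalty. The best published ratio, $O(k^4\log^2 n)$, comes from the Chuzhoy–Khanna reduction to element connectivity, which by itself loses a factor of $k^3\log n$. Chekuri, Ene and Vakilian observed that their multi-route flow relaxation is solvable in polynomial time for VC-SNDP, but had no way to round it apart from that reduction. We round it directly and obtain a randomized $O(k^2\log^{15}n)$-approximation for node-weighted VC-SNDP and its prize-collecting version in general undirected graphs, with the same bound on the integrality gap. This halves the exponent of $k$ and improves the ratio for $k\ge\log^7 n$.

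## 1 Introduction

An instance of VC-SNDP is a simple undirected graph $G=(V,E)$ on $n$ nodes with an integer requirement $r(st)$ for each pair of nodes. A subgraph is feasible if it joins every pair $st$ by $r(st)$ internally node-disjoint paths. We write $k=\max_{st}r(st)$. Each node $v$ has a weight $w(v)\ge0$, and we seek a feasible subgraph whose nodes have the least total weight. Edge weights are a special case, by subdivision. The problem is $\Omega(\log n)$-hard to approximate for $k=1$ [13], and $k^{\Omega(1)}$-hard even with edge weights [3].

Chuzhoy and Khanna [7] reduced VC-SNDP to $O(k^3\log n)$ instances of the element-connectivity problem. With edge weights this gives an $O(k^3\log n)$-approximation. With node weights, Nutov [15] approximated each instance within $O(k\log n)$, for a ratio of $O(k^4\log^2n)$. Better bounds are known in special cases. These include rooted requirements [15] and, with edge weights, raising the connectivity of selected pairs by one in a graph that is already $k$-connected [14].

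**Prize-collecting VC-SNDP (PC-VC-SNDP):** Here each pair also has a penalty $\pi(st)\ge0$, which is paid in full if the pair receives fewer than $r(st)$ paths. The objective is the weight of the subgraph plus the penalties paid. Hajiaghayi et al. [12] treated edge weights. For node weights, Chekuri, Ene and Vakilian [5] introduced a relaxation based on multi-route flows and analyzed it for edge connectivity. They pointed out that its vertex-connectivity version can be solved exactly, but that the reduction of [7] was the only algorithmic tool for that version. Later work on node-weighted prize-collecting problems [17, 9] also reaches vertex connectivity through this reduction, with at least a factor $k^4$ in the ratio.

**Our Contribution:** We round the multi-route relaxation without passing through element connectivity.

**Theorem 1.** *There is a randomized $O(k^2\log^{15}n)$-approximation, running in expected polynomial time, for node-weighted VC-SNDP and PC-VC-SNDP in undirected graphs. The ratio holds against the optimum of the multi-route flow relaxation.*

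The exponent of $k$ is smaller than that of the Chuzhoy–Khanna reduction itself. We have not optimized the power of $\log n$, and for small $k$ the earlier bound remains better.

The proof has two ingredients. The first is a hierarchy of cheap separating trees, which we call *spines*. Once the spines are bought, any $k$ node failures leave only $k\,\mathrm{polylog}(n)$ pieces that matter for a given pair. The second is a sampler that costs $\mathrm{polylog}(n)$ times the fractional solution. Without knowing the failures, it joins the component of $s$ to a new piece with probability $1/(k\,\mathrm{polylog}(n))$. Hence $k^2\,\mathrm{polylog}(n)$ samples suffice.

**Discussion and Related Work:** The reduction of [7] keeps each terminal with probability about $1/k$ in order to miss the failed nodes. It needs both ends of a connection to be kept, which happens with probability about $1/k^2$. Our sampler needs only one end. If a vertex on a flow path is close to few terminals, we can afford to join it to all of them. If it is close to many, then a random one has probably not failed.

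Several ideas come from earlier work. Hierarchies of low-degree trees were used by Duan and Pettie [8] for connectivity oracles under vertex failures. Our trees must in addition be paid for by a fractional solution with node weights. They are built by walking towards the larger side of every small cut, as in the classical construction of a separating path, and their cost analysis starts from that of the nearest-neighbor heuristic [16]. Repeating a rounding step that is oblivious to the failures follows [4, 6], where edges are weighted and edges fail. We also use spiders and their LP analysis [13, 11], augmentation in order of decreasing deficiency [10], and exponential congestion penalties [1].

**Organization:** Section 2 states the relaxation and reduces Theorem 1 to a rounding theorem for hypergraphs. Section 3 derives that theorem from two lemmas, which are proved in Sections 4 and 5.

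## 2 LP Relaxation for node-weighted PC-VC-SNDP

We may assume $1\le k\le n$, since a pair that cannot be satisfied in $G$ must pay its penalty. We subdivide every edge with a node of weight zero, so that no pair with a positive requirement is adjacent. This changes $\log n$ by a constant factor and does not change the value of the relaxation.

From now on, a pair means a pair with $r(st)>0$. Let $\mathcal P_{st}$ be the family of all tuples of $r(st)$ internally node-disjoint $s$–$t$ paths. The vertex-connectivity version of the relaxation of [5] is the following.

**PC-Multiroute-LP**

$$\min\ \sum_v w(v)x(v)+\sum_{st}\pi(st)z(st)$$

$$\text{s.t.}\quad\sum_{\bar p\in\mathcal P_{st}}f(\bar p)=1-z(st)\quad\forall st$$

$$\sum_{\bar p\in\mathcal P_{st},\ v\in\bar p}f(\bar p)\le x(v)\quad\forall v,\ \forall st$$

$$0\le x,z\le1,\qquad f\ge0.$$

Fixing $z=0$ gives **Multiroute-LP**. Both have compact formulations. Put $y=1-z(st)$. The constraints for $st$ say that $x(s),x(t)\ge y$, and that there is an $s$–$t$ flow of value $r(st)y$ in which each inner node $v$ carries at most $\min\{x(v),y\}$. The equivalence follows by dividing the flow by $y$ when $y>0$ and using flow integrality. An optimal $(x,z)$ can therefore be found in polynomial time.

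**Theorem 2.** *Given the vector $x$ of a feasible solution to **Multiroute-LP**, one can find in expected polynomial time a feasible subgraph of weight $O(k^2\log^{15}n)\sum_v w(v)x(v)$.*

Theorem 1 follows by threshold rounding [2, 5]. Drop the pairs with $z(st)>1/2$, which at most doubles the fractional penalty. For the remaining pairs, $\min\{1,2x\}$ and $f(\bar p)/(1-z(st))$ form a feasible solution to **Multiroute-LP**, and we apply Theorem 2 to it.

### 2.1 Integrality gap of Multiroute-LP via hypergraph rounding

Let $\mathcal H=(N,\mathcal E)$ be a hypergraph whose hyperedges have weights $w(e)\ge0$ and capacities $x(e)\in[0,1]$. Its *size* is $|N|+|\mathcal E|$. For $\mathcal F\subseteq\mathcal E$, let
$$\mathrm{val}(\mathcal F)=\sum_{e\in\mathcal F}w(e)x(e).$$
A *path* is a simple path in the bipartite incidence graph of nodes and hyperedges. Its weight is the total weight of its hyperedges. A *flow* assigns nonnegative values to paths, with total at most $x(e)$ through each hyperedge $e$. The hypergraph $\mathcal H-X$ is obtained by removing the nodes of $X$ from $N$ and from every hyperedge. In particular, hyperedges never fail.

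**Theorem 3.** *Let $\mathcal H$ have size at most $n$, and let $1\le k\le n$. In expected polynomial time one can find a random set $\mathcal F\subseteq\mathcal E$ of expected weight $O(k^2\log^{14}n)\,\mathrm{val}(\mathcal E)$ such that the following holds with probability at least $1-1/n$. For every $X\subseteq N$ with $|X|\le k$ and all $s,t\in N-X$, if $\mathcal H-X$ has a unit $s$–$t$ flow, then $(N,\mathcal F)-X$ has an $s$–$t$ path.*

*Proof of Theorem 2.* We maintain a node set $Y$. Initially it consists of the ends of all pairs, each of which has $x(v)=1$. We run phases $\ell=k,k-1,\dots,1$. Before phase $\ell$, each pair has connectivity at least $r(st)-\ell$ in $G[Y]$.

In phase $\ell$, form a hypergraph $\mathcal H$ on the node set $Y\cup E$ with the following hyperedges.

- For each $v\notin Y$, the set of edges at $v$ is a hyperedge of weight $w(v)$ and capacity $x(v)/\ell$.
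- For each $v\in Y$ and each edge $a$ at $v$, the set $\{v,a\}$ is a hyperedge of weight 0 and capacity 1.

Let $X\subseteq Y-\{s,t\}$ with $|X|\le r(st)-\ell$. Every tuple $\bar p\in\mathcal P_{st}$ contains $\ell$ paths that avoid $X$. Sending $f(\bar p)/\ell$ along each of them gives a unit $s$–$t$ flow in $\mathcal H-X$. Apply Theorem 3, and let $Y'$ consist of $Y$ and the nodes whose hyperedges were chosen. If the rounding succeeds, no such $X$ separates $s$ from $t$ in $G[Y']$.

Now suppose that a set $X'\subseteq Y'-\{s,t\}$ with $|X'|\le r(st)-\ell$ separates the pair in $G[Y']$. Then $X'\cap Y$ separates it in $G[Y]$, so $|X'\cap Y|\ge r(st)-\ell$. Hence $X'\subseteq Y$, a contradiction. By Menger's theorem, $Y'$ satisfies the invariant for the next phase.

With constant probability the rounding succeeds and its weight is at most twice the bound on the expectation. We can test the invariant and the weight, and we repeat the phase until both tests pass. Phase $\ell$ then costs $O(k^2\log^{14}n)\sum_vw(v)x(v)/\ell$. Summing over $\ell$ proves the theorem. ∎

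*Remark 1.* A factor $\Omega(k)$ is necessary in Theorem 3. Join $s$ and $t$ by $2k$ disjoint paths, each with two hyperedges of weight 1 and capacity $1/k$. Then $\mathrm{val}(\mathcal E)=4$, while $k+1$ of the paths must be chosen. We do not know whether the exponent 2 is optimal in Theorem 1 or Theorem 3.

## 3 Rounding in hypergraphs with node failures

In this section we prove Theorem 3. Since $n$ is only an upper bound on the size, we assume from now on that it exceeds a suitable constant.

**Preliminaries.** The first lemma provides the spines.

**Lemma 1.** *Let $(R,\mathcal F)$ be a hypergraph of size at most $n$ with $R\neq\emptyset$, whose weights are positive and within a factor $n^3$ of each other. Let $\varepsilon>0$. In expected polynomial time one can find a tree $T$ in the incidence graph, with a nonempty node set $W\subseteq R$, and a partition of $R-W$, such that:*

1. *the hyperedges of $T$ have total weight $O(\log^3n)\,\mathrm{val}(\mathcal F)/\varepsilon$;*
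2. *every node of $W$ has degree $O(\log^3n)$ in $T$;*
3. *every part $Q$ has $|Q|\le|R|/2$, and the hyperedges meeting both $Q$ and $R-W-Q$ have total capacity less than $\varepsilon$.*

Hyperedges may have any degree in $T$.

The second lemma concerns a *connection instance*. This is a graph on at most $n$ vertices, divided into terminals $Z$ and Steiner vertices $U$. Each $v\in U$ has a weight $w(v)\ge0$ and a capacity $x(v)\in[n^{-3},1]$. The instance also includes a list of terminals, of length at most $n^2$, in which every terminal occurs at least once.

A *route* is a path between two terminals whose interior is nonempty and lies in $U$. A partition $(A,X,B)$ of $Z$ is *$m$-simple* if the list can be cut into at most $m$ intervals, each of which lies in $A$, lies in $B$, or is a single entry from $X$.

**Lemma 2.** *For every integer $m\ge1$ there are integers $\beta=O(\log^2n)$ and $\Lambda=O(m\log^2n)$ with the following property. Given a connection instance, one can sample in polynomial time a set $F\subseteq U$ such that:*

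1. *$\mathbb E[w(F)]\le\beta\sum_{v\in U}w(v)x(v)$;*
2. *if $(A,X,B)$ is $m$-simple and the $A$–$B$ routes carry a flow of value $\varphi\le1$ within the capacities, then $F$ contains the interior of an $A$–$B$ route with probability at least $(\varphi-n^{-3})/\Lambda$.*

The sampler is not given the partition.

We first normalize $\mathcal H$. Let $\nu=\mathrm{val}(\mathcal E)$. If $\nu=0$, we output all hyperedges of positive capacity. Otherwise we delete the hyperedges of capacity below $1/(2n)$, so that every unit flow keeps value at least $1/2$. We then add $\nu/n$ to each remaining weight. Now $\mathrm{val}(\mathcal E)\le2\nu$, and all weights lie between $\nu/n$ and $2n\nu+\nu/n$.

Let $\Delta=O(\log^3n)$ exceed the degree bound of Lemma 1, which does not depend on $\varepsilon$. Set
$$L=1+\lceil\log_2n\rceil,\qquad m=(k+2)L+2k\Delta,\qquad h=m+5kL^2.$$
Take $\beta$ and $\Lambda$ from Lemma 2, and set
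$$\tau=64\Lambda h,\qquad\varepsilon=1/(\beta\tau).$$
Thus $\tau=O(k^2\log^8n)$ and $1/\varepsilon=O(k^2\log^{10}n)$. In particular, $\varepsilon\ge n^{-3}$.

**The hierarchy.** We define a rooted tree of *clusters* $R\subseteq N$, each with a set $\mathcal E_R$ of hyperedges. The root is $N$, with $\mathcal E_N=\mathcal E$. For a cluster $R$, apply Lemma 1 to the hyperedges of $\mathcal E_R$ restricted to $R$. This gives the *spine* $T_R$, with node set $W_R$. The parts of $R-W_R$ are the children of $R$.

For a child $Q$, let $\delta(Q)$ consist of the hyperedges of $\mathcal E_R$ that meet both $Q$ and another child. Let $\mathcal E_Q$ consist of those that meet $Q$ and no other child. Then $x(\delta(Q))<\varepsilon$.

There are at most $L$ levels, and the sets $W_R$ partition $N$. The sets $\mathcal E_R$ on one level are disjoint. Let $Z_R$ be the union of the sets $W_{R'}$ over $R'=R$ and all ancestors $R'$ of $R$. By induction, each hyperedge of $\mathcal E_R$ lies in $R\cup Z_R$. Consequently, if $Q$ is a child of $R$, each hyperedge of $\mathcal E_Q$ lies in $Q\cup Z_R$.

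The *tour* of $R$ lists the nodes met by an Euler tour of $T_R$. Each node of $W_R$ occurs between 1 and $\Delta$ times, and consecutive entries lie in a common hyperedge of $T_R$. Let $\sigma_R$ be the concatenation of the tours of $R$ and its ancestors. Its length is at most $\Delta n\le n^2$.

**The algorithm.** For each cluster $R$ we define the following connection instances. Each is an induced subgraph of the incidence graph, with terminals $Z_R$ and list $\sigma_R$. Hyperedges keep their weights and capacities. Instances without hyperedges are ignored.

- The *inner instance* of a child $Q$ of $R$ has Steiner vertices $\mathcal E_Q\cup Q$. The nodes of $Q$ have weight 0 and capacity 1.
- The *cross instance* of $R$ has Steiner vertices $\mathcal E_R\cup(R-W_R)$. A node $v\in R-W_R$ has capacity $\varepsilon$ and weight
$$\frac{2^{c(R,v)}}{\Phi_R}\cdot\frac{\mathrm{val}(\mathcal E_R)}{\varepsilon},\qquad\text{where }\Phi_R=\sum_{u\in R-W_R}2^{c(R,u)}.$$
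Here $c(R,v)$ is the number of earlier samples from this instance that contained $v$.

The algorithm buys the hyperedges of all spines and then runs $\tau$ rounds. In each round it applies Lemma 2 independently to every instance, and buys the hyperedges in the samples.

**Cost and congestion.** The spines cost $O(L\log^3n)\,\nu/\varepsilon=O(k^2\log^{14}n)\,\nu$. The fractional cost of an inner instance is $\mathrm{val}(\mathcal E_Q)$, and that of a cross instance is at most $2\,\mathrm{val}(\mathcal E_R)$. The rounds therefore cost $O(\tau\beta L)\,\nu=O(k^2\log^{11}n)\,\nu$ in expectation.

The nodes in a sample from the cross instance of $R$ have expected weight at most $2\beta\,\mathrm{val}(\mathcal E_R)$. So, conditioned on the past, a round increases $\Phi_R$ by at most $2\beta\varepsilon\Phi_R$ in expectation. After the last round,
$$\mathbb E[\Phi_R]\le n(1+2\beta\varepsilon)^\tau\le8n.$$
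There are at most $nL$ clusters. By Markov's inequality, with probability at least $1-1/(2n)$ every $\Phi_R$ is at most $n^5$, and then
$$c(R,v)\le5L\quad\text{for all }R\text{ and }v.\tag{1}$$

**Connectivity.** Fix $X$, $s$ and $t$ as in Theorem 3, and fix an $s$–$t$ flow of value $1/2$ in the normalized hypergraph $\mathcal H-X$. A cluster is *affected* if it meets $X\cup\{s,t\}$. There are at most $(k+2)L$ affected clusters, and their ancestors are affected. Let $Z^*$ be the union of $W_R$ over the affected clusters. It contains $X\cup\{s,t\}$.

Removing the entries of $X$ from the tours of the affected clusters leaves at most $(k+2)L+k\Delta$ intervals, which we call *pieces*. The nodes of each piece are connected by spine hyperedges without using $X$.

At the start of a round, let $A$ be the set of nodes of $Z^*-X$ that are connected to $s$ by bought hyperedges without using $X$. Let $B=Z^*-X-A$. Each piece lies in $A$ or in $B$. Hence, for every affected $R$, the partition induced on $Z_R$ is $m$-simple.

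Call an instance *relevant* if it is the cross instance of an affected cluster, or the inner instance of an unaffected child of an affected cluster.

**Lemma 3.** *If $t\in B$, the relevant instances have feasible flows on $A$–$B$ routes whose values sum to a number in $[3/8,1/2]$.*

*Proof.* Call a hyperedge *bad* if it lies in $\delta(Q)$ for an affected cluster $Q$. The bad hyperedges have total capacity at most $(k+2)L\varepsilon\le1/8$. Discard the flow paths that use one. From each remaining path, take one subpath that runs from $A$ to $B$ and has no inner node in $Z^*$. We assign each subpath to a relevant instance.

For an affected $R$, let $U_R$ be the union of its unaffected children. These sets partition $N-Z^*$. Suppose that $e$ is not bad. By induction from the root, $e\in\mathcal E_R$ for every affected $R$ that it meets. If $R(e)$ is the deepest such cluster, then $e\subseteq Z_{R(e)}\cup U_{R(e)}$. Consecutive hyperedges of a subpath share a node outside $Z^*$, so they have the same $R(e)$. Thus each subpath has an affected cluster $R$ such that its hyperedges lie in $\mathcal E_R$, its inner nodes lie in $U_R$, and its ends lie in $Z_R$.

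Suppose that the subpath has an inner node in a child $Q$ of $R$ and uses no hyperedge of $\delta(Q)$. Following the subpath in both directions from that node shows that all its hyperedges lie in $\mathcal E_Q$ and all its inner nodes lie in $Q$. We assign it to the inner instance of $Q$.

Every other subpath is assigned to the cross instance of its cluster $R$. If such a subpath visits a node of a child $Q$, it uses $\delta(Q)$. So these subpaths send less than $\varepsilon$ through that node. All other capacities are respected because the original flow is feasible and has value $1/2$. ∎

Call a round a *hit* if $t\in A$ at its start, or if the sample from some relevant instance contains the interior of an $A$–$B$ route. There are at most $2nL$ instances. By Lemmas 2 and 3, a round is a hit, conditioned on the past, with probability at least
$$1-\exp\Big(-\frac{3/8-2nL/n^3}{\Lambda}\Big)\ge\frac1{8\Lambda}.$$
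The number of hits therefore dominates a binomial variable of mean $8h$. By the Chernoff bound, it exceeds $4h$ with probability at least $1-e^{-h}$. There are at most $n^{4k}$ triples $(X,s,t)$, and $h\ge5kL^2$. So with probability at least $1-1/(2n)$, every triple has more than $4h$ hits.

Assume this and (1), and suppose that $t$ never enters $A$. Each node lies in at most $L$ clusters. By (1), at most $5kL^2$ rounds have a cross sample that contains a node of $X$. Relevant inner instances have no Steiner vertex in $X$. Every other hit therefore buys an $A$–$B$ path that avoids $X$, which moves a piece into $A$. There are at most $m$ pieces, so there are at most $m+5kL^2=h$ hits. This contradiction proves Theorem 3. ∎

## 4 Constructing a spine

In this section we prove Lemma 1. Write $\mathcal H=(R,\mathcal F)$ and $\nu=\mathrm{val}(\mathcal F)$.

We walk through the well-connected part of $\mathcal H$ and delete the visited nodes after a short delay, which keeps the degrees small. Buying every step of the walk could be too expensive, because the fractional solution may serve many steps with the same heavy hyperedges. We therefore replace some steps by connections through sampled hyperedges. The sample is drawn only after the walk has ended, so the walk cannot depend on it.

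**Preliminaries.** For $S\subseteq R$ and $Q\subseteq R-S$, the *cut* of $Q$ in $\mathcal H-S$ is the set of hyperedges meeting both $Q$ and $R-S-Q$. We call $Q$ a *shield* if $|Q|\le|R|/2$ and its cut has capacity less than $\varepsilon$. When more nodes are deleted, what remains of a shield is still a shield.

To *prune* a set $C\subseteq R-S$ in $\mathcal H-S$, repeat the following while some cut of capacity less than $\varepsilon$ separates two nodes of $C$: record a smaller side of that cut as a shield, and remove its nodes from $C$. This takes polynomially many minimum cut computations. It never empties a nonempty set.

The *scale* of a path $p$ between distinct nodes is the power of two $d$ with $d\le w(p)<2d$. The number $D$ of possible scales is $O(\log n)$.

**The walk.** Let $S_1=\emptyset$, obtain $C_1$ by pruning $R$ in $\mathcal H$, and choose $u_1\in C_1$. Iteration $i$ does the following.

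1. Let $S_{i+1}$ consist of $S_i$, the node $u_i$, and the nodes of all steps bought in earlier iterations. Obtain $C_{i+1}$ by pruning $C_i-S_{i+1}$ in $\mathcal H-S_{i+1}$.
2. If $C_{i+1}=\emptyset$, buy all pending steps and stop.
3. Otherwise, let the *step* $p_i$ be a shortest path from $u_i$ to $C_{i+1}$ in $\mathcal H-S_i$. Let $u_{i+1}$ be its end and $d_i$ its scale. Buy $p_i$ or make it *pending*, by the rules below.

Both $u_i$ and $C_{i+1}$ lie in $C_i$. So every cut of $\mathcal H-S_i$ that separates $u_i$ from a node of $C_{i+1}$ has capacity at least $\varepsilon$, and in particular $p_i$ exists. There are at most $n$ iterations.

Let $B_i(r)$ be the set of nodes within distance $r$ of $u_i$ in $\mathcal H-S_i$. In iteration $i$, a hyperedge is *heavy* if its weight exceeds $d_i/4$, and *light* otherwise. Let $r_i$ be the least $r\in[0,d_i/4]$ for which the heavy hyperedges meeting $B_i(r)$ have total capacity at least $\varepsilon/2$. Let $H_i$ be this set of hyperedges. If there is no such $r$, put $r_i=d_i/4$ and leave $H_i$ undefined.

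For each scale, a hyperedge may acquire one *owner*, which is an index of that scale. We keep the indices $1,\dots,i$ partitioned into consecutive intervals $K_1,\dots,K_g$, called *groups*, starting with $K_1=\{1\}$. For $a<g$, the step from the last index of $K_a$ to the first index of $K_{a+1}$ is pending, and we say that it *leaves* $K_a$. No other step is pending. We maintain two invariants.

- **(a)** The scales of the steps leaving $K_1,\dots,K_{g-1}$ strictly decrease. Hence $g\le D+1$.
- **(b)** If the step leaving $K_a$ has scale $d$, then $K_a$ contains an owner of scale $d$.

Index $i$ has one of three types.

*Type I: $H_i$ is undefined.* Buy $p_i$ and add $i+1$ to $K_g$.

*Type II: the hyperedges of $H_i$ with no owner at scale $d_i$ have capacity at least $\varepsilon/4$.* Choose an inclusion-minimal subset $M_i$ of them with capacity at least $\varepsilon/4$, and make $i$ the owner of its members at scale $d_i$. Buy $p_i$ and add $i+1$ to $K_g$.

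*Type III: otherwise.* The hyperedges of $H_i$ that have an owner at scale $d_i$ have capacity at least $\varepsilon/4$. Hence the indices of some group $K_a$ own, at this scale, a set $H'_i\subseteq H_i$ of capacity at least $\varepsilon/(4(D+1))$. We call $H'_i$ a *request*, and proceed as follows.

1. If $a<g$, discard the step leaving $K_a$, buy the steps leaving $K_{a+1},\dots,K_{g-1}$, and merge $K_a,\dots,K_g$.
2. While there is a pending step and the last one has scale at most $d_i$, buy it and merge the last two groups.
3. Make $p_i$ pending and open a new group $\{i+1\}$.

Operation 2 preserves (a). Invariant (b) is preserved because the group of $i$ now contains the owners of $H'_i$.

**Serving the requests.** After the walk ends, sample each hyperedge independently with probability $\min\{1,\lambda x(e)\}$, where $\lambda=12(D+1)\ln n/\varepsilon$. Each request is missed with probability at most $n^{-3}$. By minimality, the expected number of sampled members of $M_i$ is at most $1+\lambda\varepsilon/4=O(D\log n)$. By the Chernoff and Markov inequalities, the following hold together with constant probability:

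- every request contains a sampled hyperedge;
- every $M_i$ contains $O(D\log n)$ sampled hyperedges;
- the sample has weight at most $4\lambda\nu$.

We resample until they do.

For each index $i$ of type II, link $u_i$ to every sampled member of $M_i$. For each index $i$ of type III, link $u_i$ to one sampled member of $H'_i$. A *link* to a hyperedge $e$ is a shortest path in $\mathcal H-S_i$ from $u_i$ to a node of $e$, followed by $e$. Its nodes lie in $B_i(r_i)$, and its weight apart from $e$ is at most $r_i$.

Consider the union of $u_1$, the bought steps and the links. By induction over the walk, the nodes $u_j$ indexed by any one group are connected in this union. The only merge not justified by bought steps alone is operation 1. There the bought steps connect $K_{a+1},\dots,K_g$, and two links connect $u_i$, through a sampled member of $H'_i$, to the node of an owner in $K_a$.

All steps still pending at the end are bought, so the union is connected. Let $T$ be a spanning tree of it, and let $W$ be the set of nodes of $T$.

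**The partition.** The set $W$ contains the final set $S_{i+1}$, and the final set $C_{i+1}$ is empty. So the recorded shields, with $W$ removed, cover $R-W$. Let $\kappa$ be the cut capacity function of $\mathcal H-W$. It is symmetric and submodular, and therefore
$$\kappa(Q-Q')+\kappa(Q'-Q)\le\kappa(Q)+\kappa(Q').$$
If two shields $Q$ and $Q'$ of the cover intersect, we can thus replace $Q$ by $Q-Q'$, or $Q'$ by $Q'-Q$, and still have a cover by shields. The total size of the cover decreases. Repeating this gives the partition in property 3.

**The degrees.** Suppose that $i<j$ and $d_i=d_j=d$. Since $u_j\in C_{i+1}$, its distance from $u_i$ in $\mathcal H-S_i$ is at least $d$. Since also $S_i\subseteq S_j$, we obtain:

$(*)$ The balls $B_i(d/4)$ and $B_j(d/4)$ are disjoint, and no light hyperedge meets both.

A node therefore lies in at most $D$ of the balls $B_i(r_i)$, and hence on $O(D^2\log n)$ links.

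Let $i$ be the first iteration in which a step through a node $v$ is bought. Steps with index at least $i+2$ avoid $v$, because $v\in S_{i+2}$. So each bought step through $v$ was pending at the start of iteration $i$, or is $p_i$ or $p_{i+1}$. There are at most $D+2$ such steps. Each step or link adds at most 2 to the degree of $v$, which proves property 2.

**The weight.** For $0\le r<r_i$, the cut of $B_i(r)$ in $\mathcal H-S_i$ separates $u_i$ from $u_{i+1}$, so it has capacity at least $\varepsilon$. By the choice of $r_i$, light hyperedges provide at least $\varepsilon/2$ of this. A hyperedge $e$ belongs to the cut for an interval of radii of length at most $w(e)$. Integrating over $r$ shows that the light hyperedges meeting $B_i(d_i/4)$ have $\mathrm{val}$ at least $\varepsilon r_i/2$. By $(*)$,
$$\sum_ir_i\le2D\nu/\varepsilon.\tag{2}$$
For an index of type II we have $\mathrm{val}(M_i)\ge\varepsilon d_i/16$, and the sets $M_i$ of one scale are disjoint. Hence
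$$\sum_{i\text{ of type II}}d_i\le16D\nu/\varepsilon.\tag{3}$$

A step of type I weighs at most $8r_i$. A link of type III weighs at most $r_i$ apart from its sampled hyperedge. By (2), these cost $O(D\nu/\varepsilon)$ in total.

A link of type II to $e$ weighs at most $d_i/4<w(e)$ apart from $e$, and $e$ has at most $D$ owners. These links and the sample together cost at most $4(D+1)\lambda\nu=O(D^2\log n)\,\nu/\varepsilon$.

We charge each remaining bought step to an owner whose scale is at least that of the step.

- A step of type II is charged to its own index.
- A step bought in operation 1, or at the end of the walk, is charged to the owner given by (b) in the group that it leaves.
- A step bought in operation 2 is charged to an owner of a member of $H'_i$. This owner lies in the last group.

The position, in $K_1,\dots,K_g$, of the group containing a given index never increases. It decreases whenever that index is charged in operation 1 or 2. So each owner is charged at most $D+2$ times, and by (3) these steps cost $O(D^2\nu/\varepsilon)$. This proves property 1 and completes the proof of Lemma 1. ∎

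## 5 Sampling a connection

In this section we prove Lemma 2.

**Preliminaries.** Let $\nu=\sum_{v\in U}w(v)x(v)$. If $\nu=0$, output $U$. Otherwise add $\nu/n$ to every weight and update $\nu$, which at most doubles. The weights are now positive and within a polynomial factor of each other.

The weight $w(p)$ of a route $p$ is the weight of its interior. Its scale is the power of two $d$ with $d\le w(p)<2d$. The number $D$ of possible scales is $O(\log n)$.

For $z\in Z$ and $v\in U$, consider the $z$–$v$ paths whose inner vertices lie in $U$. Let $\mathrm{dist}(z,v)$ be the least total weight of the inner vertices of such a path. The weight of $v$ is not counted. To *join* $z$ to $v$ means to buy these inner vertices. Let
$$N_d(v)=\{z\in Z:\mathrm{dist}(z,v)\le2d\}.$$
At scale $d$, the vertex $v$ is *sparse* if $|N_d(v)|\le2m$, and *dense* otherwise.

Cut the list into consecutive intervals of length $2^j$, of which the last may be shorter. These are the *blocks* of level $j$. The number $J$ of levels is $O(\log n)$. For a block $b$, let $\mathrm{dist}(b,v)$ be the minimum of $\mathrm{dist}(z,v)$ over its terminals $z$.

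Let $\Psi=\{2^{-i}:0\le i\le\lceil6\log_2n\rceil\}$. For $\psi\in\Psi$, a block $b$ is *$(d,\psi)$-live* if
$$\sum_{v:\ \mathrm{dist}(b,v)\le\rho}x(v)\min\{w(v),\rho\}\ \ge\ \rho\psi\qquad\text{for all }\rho\in(0,d].\tag{4}$$
The left side is piecewise linear in $\rho$ with at most $2n$ breakpoints, so this can be tested in polynomial time.

**Lemma 4.** *If routes of scale $d$ with an end in $b$ carry a flow of value at least $\psi$, then $b$ is $(d,\psi)$-live.*

*Proof.* Fix $\rho\in(0,d]$. On each route, starting from its end in $b$, take the shortest prefix of the interior that has weight at least $\rho$. Every vertex $v$ of this prefix has $\mathrm{dist}(b,v)\le\rho$, and the values $\min\{w(v),\rho\}$ on the prefix sum to at least $\rho$. Summing over the flow and using the capacities gives (4). ∎

Given a family $\mathcal B$ of blocks, define an *auxiliary graph* on $\mathcal B$ and the bought Steiner vertices. Steiner vertices keep their edges to each other. A block is adjacent to a Steiner vertex if one of its terminals is. A block $b$ is *near* $v$ if $\mathrm{dist}(b,v)\le2d$.

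**Lemma 5.** *Let $\mathcal B$ be a family of $(d,\psi)$-live blocks of one level, and let $C$ be a set of bought Steiner vertices, called centers. At an extra cost of $2d|C|+O(\log n)\,\nu/\psi$, one can connect each block of $\mathcal B$, in the auxiliary graph, to every center that it is near.*

*Proof.* Initially, the blocks of $\mathcal B$ that are near some center are *active*. While there are $q>0$ active blocks, put $\rho=2\nu/(\psi q)$ and make one of two moves.

If $\rho\ge d$, join one active block to a center that it is near, and deactivate it. This costs at most $2\rho$.

Otherwise, let $n_v$ be the number of active blocks $b$ with $\mathrm{dist}(b,v)\le\rho$. Summing (4) over the active blocks gives
$$\sum_vx(v)\,n_v\min\{w(v),\rho\}\ \ge\ q\rho\psi\ =\ 2\sum_vx(v)w(v).$$
So some $v$ has $n_v\min\{w(v),\rho\}\ge2w(v)$. For this vertex, $n_v\ge2$ and $w(v)\le n_v\rho/2$. Buy $v$, join these $n_v$ blocks to it, and deactivate all but one of them. This spider costs at most $3n_v\rho/2\le3\rho(n_v-1)$.

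Either move costs at most $6\nu/(\psi q)$ per deactivated block, so all moves together cost $O(\log n)\,\nu/\psi$. Throughout, every deactivated block is connected to an active block or to a center. At the end, therefore, each initially active block is connected to a center.

Finally, while some block of $\mathcal B$ is near a center in another component, join the two at cost at most $2d$. This merges two components that contain centers, so it happens at most $|C|$ times. ∎

**The sampler.** There are two kinds of trials.

*Sparse trial $d$.* Select each sparse vertex $v$ with $w(v)<2d$ independently with probability $\min\{1,x(v)w(v)/d\}$. Buy each selected $v$, and join all of $N_d(v)$ to it. Each selected vertex costs $O(md)$, so the expected cost is $O(m\nu)$.

*Dense trial $(d,j,\psi)$.* All of the following random choices are independent.

1. Put each $(d,\psi)$-live block of level $j$ in $\mathcal B$ with probability $1/(6m)$.
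2. Make each dense vertex $v$ with $w(v)<2d$ a center with probability $\min\{1,x(v)w(v)/(d\psi)\}$.
3. Buy each center $v$, and join a uniformly random terminal of $N_d(v)$ to it.
4. Apply Lemma 5.

The expected number of centers is at most $\nu/(d\psi)$. So the expected cost is $O(\log n)\,\nu/\psi$.

Give each sparse trial *rate* 1, and each dense trial $(d,j,\psi)$ rate $m\psi$. The total rate $\theta$ lies between $mDJ$ and $3mDJ$. The sampler runs one trial, chosen with probability proportional to its rate, and outputs the vertices bought. Its expected cost is
$$\frac{D\cdot O(m\nu)+DJ|\Psi|\cdot O(m\nu\log n)}{\theta}=O(\log^2n)\,\nu.$$
This proves the first property in Lemma 2.

**The success probability.** Fix an $m$-simple partition $(A,X,B)$ with its intervals, and a flow $f$ of value $\varphi\le1$ on $A$–$B$ routes. Note that $|X|\le m$. A trial *succeeds* if it buys the interior of an $A$–$B$ route.

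Write each $A$-interval and each $B$-interval as a disjoint union of blocks, with at most two from each level. We call these the *basic* blocks. A block is *mixed* if it is not contained in an $A$-interval or a $B$-interval. Every mixed block contains the first position of some interval. So each level has at most $2m$ basic blocks and at most $m$ mixed blocks.

For each route $p$ and each inner vertex $v$ of $p$, give the pair $(p,v)$ the *mass* $f(p)w(v)/w(p)$. The total mass is $\varphi$. For a fixed $v$, the pairs whose route has scale $d$ have total mass at most
$$\min\{1,\ x(v)w(v)/d\}.\tag{5}$$
For each such pair, $w(v)<2d$ and both ends of $p$ lie in $N_d(v)$.

Let $\mu_d$ be the total mass of the pairs of scale $d$ whose vertex is sparse. The sparse trial $d$ succeeds if it selects any of these vertices. By (5), it succeeds with probability at least $1-e^{-\mu_d}\ge\mu_d/2$.

If $v$ is dense at scale $d$, then more than half of $N_d(v)$ lies outside $X$. So one of $A$ and $B$ contains at least a quarter of $N_d(v)$. Fix such a side, and call it the *popular side* of $v$. Assign each pair $(p,v)$ of scale $d$ to one basic block that contains the end of $p$ on the other side. Let $\mu_{b,d}$ be the mass of scale $d$ assigned to $b$, and let $V_{b,d}$ be the set of vertices in those pairs.

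Consider the dense trial $(d,j,\psi)$ and a basic block $b$ of level $j$ with $\mu_{b,d}\ge\psi$. The routes assigned to $b$ at this scale carry flow at least $\mu_{b,d}$, so $b$ is $(d,\psi)$-live by Lemma 4. Consider three events, each conditioned on the previous ones.

1. The block $b$ is the only basic or mixed block in $\mathcal B$. This has probability at least $\frac1{6m}\big(1-\frac{3m}{6m}\big)=\frac1{12m}$.
2. Some vertex of $V_{b,d}$ is a center. By (5), this has probability at least $1-1/e\ge1/2$.
3. The first such center $v$, in a fixed order, is joined to a terminal $z$ on its popular side. This has probability at least $1/4$.

Suppose that all three occur. The block $b$ is near $v$, so Lemma 5 connects them in the auxiliary graph. Moreover, $v$ is joined to $z$, which lies on the side opposite to $b$. No block of $\mathcal B$ is mixed, so each lies wholly in $A$ or wholly in $B$. The resulting walk from $b$ to $z$ must therefore change sides along a stretch of bought Steiner vertices. This stretch contains the interior of an $A$–$B$ route, and the trial succeeds.

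The first events for different blocks $b$ are disjoint. Hence the rate of this trial times its success probability is at least
$$\frac{\psi}{96}\,\big|\{b\text{ basic of level }j:\ \mu_{b,d}\ge\psi\}\big|.$$
If $\mu_{b,d}\ge n^{-6}$, then the values $\psi\in\Psi$ with $\psi\le\mu_{b,d}$ sum to at least $\mu_{b,d}/2$. There are at most $n^2$ basic blocks and $D\le n$ scales, so the smaller values $\mu_{b,d}$ sum to at most $n^{-3}$. Adding over all trials, the sampler succeeds with probability at least
$$\frac1{192\,\theta}\Big(\sum_d\mu_d+\sum_{b,d}\mu_{b,d}-n^{-3}\Big)=\frac{\varphi-n^{-3}}{192\,\theta}.$$
Since $\theta=O(m\log^2n)$, this proves Lemma 2, and completes the proofs of Theorems 1–3. ∎
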